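\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title[Generalized diffusion hypercontractivity]{Dimensional Constants and the Critical Exponent in Generalized Diffusion Hypercontractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We strengthen W.~Li's hypercontractivity theorem for the $\gamma$--drift diffusion on a closed manifold of dimension $n\geq2$. For $\gamma\in[0,1]$ we delete the negative gradient term from its curvature condition, and prove divergence decay and the Log-Sobolev and Talagrand inequalities with a new explicit constant. When $n\geq3$, this constant is optimal for the first two. Under the original condition we improve the constant for every $\gamma\in[0,1)$ except $\gamma=\frac12$. With an explicit gradient term, the theorem extends to all $\gamma<1+\frac2n$. When $n\geq 3$ and $\gamma\geq1+\frac2n$, no multiple of the gradient term suffices.
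\end{abstract}
\keywords{Generalized Log-Sobolev inequality; Generalized Talagrand inequality; Generalized Poincar\'e inequality; Yano's formula; Nonlinear flows; Optimal constants.}
\maketitle

\section{Introduction}
The Bakry--\'Emery criterion \cite{BE,BGL} turns a curvature bound into a convergence rate for a diffusion process. Otto and Villani \cite{OV} explained it through the geometry of the space of densities, and linked it to the Talagrand inequality. Li \cite{Li} carried this picture over to the transport metrics with mobility $\rho^\gamma$ of \cite{DNS}. His main theorem assumes that $\gamma\in[0,1]$ and that the reference density $\mu$ satisfies
\begin{equation}\label{Li}
\mu^{\gamma-1}\Ric-\frac{\Hess\mu^{\gamma-1}}{\gamma-1}-\Delta\mu^{\gamma-1}-\frac{\gamma(1-\gamma)}{8}\mu^{\gamma-1}\|\nabla\log\mu\|^2\succeq\kappa>0 .
\end{equation}
It concludes that the $\gamma$--divergence decays like $e^{-2\kappa t}$, and that Log-Sobolev and Talagrand inequalities hold with constant $\kappa$. As in \cite{Li}, we call this decay hypercontractivity. The gradient term in \eqref{Li} is absent from Li's condition for the Poincar\'e inequality in the same range of $\gamma$. He also remarks that his method breaks down for $\gamma\notin[0,1]$.

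In this paper we treat the coefficient of the gradient term as a parameter and take the dimension $n$ into account (Theorem \ref{main}). For $\gamma\in[0,1]$ the gradient term can be deleted, provided that $\kappa$ is replaced in the conclusions by
\begin{equation}\label{theta0}
\frac{2}{2-\gamma}\cdot\frac{(n-1)(1-\gamma)^2+(1+\gamma)^2}{(n-1)(1-\gamma)+8\gamma}\,\kappa .
\end{equation}
Under \eqref{Li} itself we obtain a constant larger than $\kappa$, unless $\gamma\in\{\frac12,1\}$. With a suitable gradient term we cover all $\gamma<1+\frac2n$. For $n\geq3$, Theorem \ref{sharp} shows that this range cannot be enlarged and that \eqref{theta0} is the best Log-Sobolev constant. It also shows that our Log-Sobolev constant under \eqref{Li} is the best one for $\gamma\in[0,\frac12]\cup[\frac57,1]$.

Apart from \cite{Li}, the closest results are the weighted Beckner inequalities of Bakry, Gentil and Scheffer \cite{BGS}, Nguyen \cite{Ng}, and Gentil and Zugmeyer \cite{GZ}. They concern densities $V^{-\beta}$ with $V$ uniformly convex, which correspond to $V=\mu^{\gamma-1}$ and $\beta=\frac1{1-\gamma}$. A closed manifold carries no such $V$, and our entropy exponent $2-\gamma=1+\frac1\beta$ lies below the ranges treated there. Sharp Beckner and Sobolev inequalities are also known under the curvature-dimension condition for the generator \cite{BGL,GZ,DGZ}. For $\gamma\ne1$ that condition involves a different tensor; see Remark \ref{BErem}. Other criteria for variable diffusion coefficients appear in \cite{FJ,FL}. Inequalities with nonlinear mobility, for densities comparable to the equilibrium, appear in \cite{LW}. We start from Li's generalized Yano formula. We use the nonlinear flow method of Demange \cite{Dem} and Dolbeault, Esteban and Loss \cite{DEL}, whose elliptic form goes back to \cite{BV}.

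Section \ref{s2} contains the statements. Section \ref{s3} sets up an integrated curvature inequality and the flows. Section \ref{s4} proves the inequalities, and Section \ref{s5} proves their optimality by constructing model spaces.

\section{Main result}\label{s2}
Throughout, $(M,(\cdot,\cdot))$ is a smooth, closed, connected Riemannian manifold of dimension $n\geq2$. We write $\cP$ for the set of smooth positive probability densities on $M$. Fix $\mu\in\cP$ and $\gamma\in\mathbb R$, and set
\[
\ep=1-\gamma,\qquad \nu=n-1,\qquad a=\mu^{\gamma-1},\qquad b=\nabla\log\mu,\qquad d\mu=\mu\,dx .
\]
The \emph{$\gamma$--drift diffusion} has generator $LF=\mu^{-1}\nabla\cdot(\mu^\gamma\nabla F)$. Its Gamma operator is $\Gamma(F,G)=a(\nabla F,\nabla G)$, and we write $\Gamma(F)=\Gamma(F,F)$ and $\cE(F)=\int\Gamma(F)d\mu$. If $\rho_t$ is the density of the process, then $u_t=\rho_t/\mu$ solves $\partial_tu=Lu$.

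Define $\varphi$ by $\varphi''(u)=u^{-\gamma}$ and $\varphi(1)=\varphi'(1)=0$. With $u=\rho/\mu$, the \emph{$\gamma$--divergence} and the \emph{$\gamma$--Fisher information}\footnote{This is the squared gradient norm of $\cD_\gamma$, the quantity used in the proofs of \cite{Li}. It equals $\int\|\nabla\log\frac\rho\mu\|^2\rho^{2-\gamma}\mu^{2\gamma-2}dx$. The power of $\rho$ is misprinted in the definition in \cite[Section 2]{Li}.} are
\[
\cD_\gamma(\rho\|\mu)=\int\varphi(u)\,d\mu,\qquad \cI_\gamma(\rho\|\mu)=\int u^{-\gamma}\Gamma(u)\,d\mu .
\]
The \emph{$\gamma$--Wasserstein distance} $\cW_\gamma(\rho,\mu)$ is the infimum of $\int_0^1(\int\|\nabla\Phi_t\|^2\rho_t^\gamma dx)^{1/2}dt$ over paths from $\rho$ to $\mu$ with $\partial_t\rho_t+\nabla\cdot(\rho_t^\gamma\nabla\Phi_t)=0$.

For $c\geq0$ and $\kappa>0$, our curvature condition is
\begin{equation}\label{cond}
\cR_{\gamma,c}:=a\Ric-\frac{\Hess a}{\gamma-1}-\Delta a+\gamma\ep\,a\big(\|b\|^2-b\otimes b\big)-c\,a\,b\otimes b\succeq\kappa .
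\end{equation}
Scalars stand for multiples of the metric, and $\Hess a/(\gamma-1)$ means $\Hess\log\mu$ when $\gamma=1$. For $\gamma\in[0,1]$, condition \eqref{Li} implies \eqref{cond} with $c=\gamma\ep/8$. Likewise, \eqref{Li} without its gradient term implies \eqref{cond} with $c=0$.

The constants are built from
\begin{gather*}
\omega=\gamma^2+\nu c,\qquad S=\nu(\ep^2+4c)+(1+\gamma)^2,\qquad T=\nu\ep^2+8\gamma\ep-16c,\\
c_-=\frac{(n+3)\gamma\ep^2}{8(2+\nu\ep)},\qquad c_+=\frac{(n+7)\gamma\ep^2}{8(2+n\ep)},\qquad
\theta_L=1+\frac c\omega,\qquad\theta_H=\frac{2\ep}{2-\gamma}\cdot\frac ST .
\end{gather*}
For $\gamma=0$ we put $\theta_L=n/\nu$, also when $c=0$. For $0<\gamma<1$ we have $0<c_-<c_+<\gamma\ep/2$, so $T>0$ whenever $c\leq c_+$.

\begin{theorem}[Dimensional hypercontractivity]\label{main}
Let $\gamma<1+\frac2n$ and $c\geq0$. If $\gamma>1$, assume also that $c\geq c_+$. Set
\[
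\theta=\begin{cases}
\dfrac{2}{2-\gamma}\,\theta_L&\text{if }\gamma\leq0,\\[2mm]
\theta_H&\text{if }0<\gamma<1,\ c\leq c_-,\\[1mm]
\theta_L-\dfrac{\gamma(2+n\ep)(c_+-c)}{\ep(2-\gamma)\omega}&\text{if }0<\gamma<1,\ c_-<c<c_+,\\[3mm]
\theta_L&\text{if }0<\gamma<1+\frac2n,\ c\geq c_+ .
\end{cases}
\]
Then $\theta>0$. If \eqref{cond} holds, then for every smooth initial density $\rho_0$ and every $\rho\in\cP$,
\begin{align}
\cD_\gamma(\rho_t\|\mu)&\leq e^{-2\theta\kappa t}\,\cD_\gamma(\rho_0\|\mu),\label{decay}\\
\cD_\gamma(\rho\|\mu)&\leq\frac1{2\theta\kappa}\,\cI_\gamma(\rho\|\mu),\label{LSI}\\
\cW_\gamma(\rho,\mu)&\leq\sqrt{\frac{2\cD_\gamma(\rho\|\mu)}{\theta\kappa}} .\label{Tal}
\end{align}
\end{theorem}

\begin{example}[Pearson and Kullback--Leibler divergences]
For $\gamma=0$ the factor is $\frac n{n-1}$, for every $\mu$. For $\gamma=1$, the tensor $\cR_{1,c}$ is the Bakry--\'Emery tensor of dimension $N=n+\frac1c$, and we recover the classical factor $\frac N{N-1}$ \cite{BGL}.
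\end{example}

\begin{example}[Hellinger distance]
Let $n=3$ and $\gamma=\frac32$, which is outside the range of \cite[Theorem 1]{Li}. Then $\cD_\gamma=2\int(\sqrt\rho-\sqrt\mu)^2dx$ and $c_+=\frac{15}{16}$. If
\[
\sqrt\mu\,\Ric-2\Hess\sqrt\mu-\Delta\sqrt\mu-\tfrac{15}{16}\sqrt\mu\,\|\nabla\log\mu\|^2\succeq\kappa,
\]
then \eqref{decay}--\eqref{Tal} hold with $\theta=\frac{27}{22}$.
\end{example}

Let $\theta^*=\theta^*(n,\gamma,c)\geq0$ be the largest number such that \eqref{cond} implies $2\theta^*\kappa\,\cD_\gamma\leq\cI_\gamma$, for all $M$ of dimension $n$ and all $\mu$ and $\kappa$. Differentiating \eqref{decay} at $t=0$ gives \eqref{LSI}, so upper bounds on $\theta^*$ also bound the decay rate.

\begin{theorem}[Optimality]\label{sharp}
Let $n\geq3$, and let $\theta$ be as in Theorem \ref{main}.
\begin{itemize}
\item[(i)] We have $\theta^*=\theta$ if $0<\gamma<1$ and $c\leq c_-$. The same is true if $0\leq\gamma<1+\frac2n$ and $c\geq c_+$.
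\item[(ii)] If $0<\gamma<1$ and $c_-<c<c_+$, then $\theta\leq\theta^*\leq\min\{\theta_H,\theta_L\}$.
\item[(iii)] We have $\theta^*=0$ if $\gamma>1$ and $c=0$. We also have $\theta^*=0$ for every $c\geq0$ if $\gamma\geq1+\frac2n$.
\end{itemize}
\end{theorem}

The next statement compares these results with \cite[Theorem 1]{Li}.

\begin{corollary}\label{cor}
Let $\gamma\in[0,1]$.
\begin{itemize}
\item[(i)] If \eqref{Li} holds with its gradient term deleted, then \eqref{decay}--\eqref{Tal} hold with $\theta\kappa$ equal to \eqref{theta0}.
\item[(ii)] If \eqref{Li} holds, then \eqref{decay}--\eqref{Tal} hold with
\[
\theta=1+\begin{cases}
\dfrac{2(1-2\gamma)^2}{(2-\gamma)(\nu\ep+6\gamma)}&\text{if }0\leq\gamma\leq\frac12,\\[3mm]
\dfrac{2(1-2\gamma)^2}{(2-\gamma)(\nu\ep+8\gamma)}&\text{if }\frac12<\gamma<\frac57,\\[3mm]
\dfrac{\ep}{\nu\ep+8\gamma}&\text{if }\frac57\leq\gamma\leq1 .
\end{cases}
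\]
\end{itemize}
For $n\geq3$ these factors are optimal in \eqref{decay} and \eqref{LSI} under the respective hypotheses, except possibly in (ii) for $\frac12<\gamma<\frac57$. There the optimal factor is at most $\theta+\frac1{60}$.
\end{corollary}

The proof also gives the Poincar\'e constant for all values of the parameters.

\begin{theorem}[Dimensional Poincar\'e inequality]\label{PI}
Let $\gamma\in\mathbb R$, $c\geq0$ and $P_2=2\gamma(3\gamma-1)+4(n+1)c$. Under \eqref{cond}, the first nonzero eigenvalue $\lambda_1$ of $-L$ satisfies $\lambda_1\geq\theta_L\kappa$. If $P_2\leq0$, then $T>0$ and $\lambda_1\geq\kappa S/T$. For $n\geq3$, the first bound is optimal when $P_2>0$, and the second when $P_2\leq0$.
\end{theorem}

For $c=0$ and $0\leq\gamma<\frac13$, this improves the bound $\lambda_1\geq\kappa$ of \cite[Corollary 3]{Li} by the factor $1+(1-3\gamma)^2/T$.

\begin{remark}\label{BErem}
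For $\gamma\neq1$, condition \eqref{cond} is not the curvature-dimension condition for $L$. At a critical point of $\mu$, the Bakry--\'Emery tensor of $L$ in the normalization of \eqref{cond} is $\cR_{\gamma,c}+\frac32\Delta a-\Hess a$; see \cite[formula (8)]{GZ}. The difference can have either sign.
\end{remark}

\section{Gamma calculus and flows of densities}\label{s3}
This section provides the two tools used in the proofs. Here and in Section \ref{s4} we assume \eqref{cond}.

\subsection{An integrated curvature inequality}
Let $F\in C^\infty(M)$. Where $\nabla F\neq0$, define
\[
x_1=a\,\frac{\Hess F(\nabla F,\nabla F)}{\|\nabla F\|^2},\qquad x_2=a\Delta F-x_1,\qquad y=a(b,\nabla F).
\]
Elsewhere set $x_1=x_2=y=0$. To any triple $(x_1,x_2,y)$ we attach
\begin{equation}\label{XHQ}
X=x_1+x_2+\gamma y,\qquad H=x_1-\frac\ep2y,\qquad Q=x_1^2+\frac{x_2^2}\nu+cy^2 .
\end{equation}
For the triple of $F$, these are bounded functions. Since $\Hess F=0$ almost everywhere on $\{\nabla F=0\}$, and $\nabla a=-\ep ab$, we have
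\begin{equation}\label{meaning}
LF=X\quad\text{a.e.},\qquad\Gamma(F,\Gamma(F))=2H\,\Gamma(F).
\end{equation}
Thus $H$ is the normalized infinity Laplacian of $F$ associated with $\Gamma$.

\begin{lemma}\label{yano}
Every $F\in C^\infty(M)$ satisfies $\kappa\,\cE(F)\leq\int(X^2-Q)\,d\mu$.
\end{lemma}
\begin{proof}
Expanding the derivatives of $a$ gives
\begin{equation}\label{expand}
a^{-1}\cR_{\gamma,c}=\Ric-\nabla b+(\ep^2-c)\,b\otimes b+\ep\big(\nabla\cdot b+(2\gamma-1)\|b\|^2\big).
\end{equation}
Consider the vector field
\[
Z=\mu^{2\gamma-1}\Big\{\big(\Delta F+(b,\nabla F)\big)\nabla F-\Hess F\,\nabla F-\ep\|\nabla F\|^2b\Big\}.
\]
We compute its divergence using Bochner's formula. The terms in $\Hess F(b,\nabla F)$ have total coefficient $-(2\gamma-1)+1-2\ep=0$. By \eqref{expand}, the remaining terms give
\[
\mu^{-1}\nabla\cdot Z=(LF)^2-a^2\|\Hess F\|^2-a\,\cR_{\gamma,0}(\nabla F,\nabla F).
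\]
The right side therefore has zero $\mu$--integral, which is the Yano formula of \cite[Theorem 2]{Li}. By \eqref{cond}, $a\cR_{\gamma,0}(\nabla F,\nabla F)\geq\kappa\Gamma(F)+cy^2$. The Cauchy--Schwarz inequality on the block of $\Hess F$ orthogonal to $\nabla F$ gives $a^2\|\Hess F\|^2\geq x_1^2+x_2^2/\nu$. The lemma follows.
\end{proof}

\subsection{Nonlinear flows}
For $q>0$ and a positive function $f$, with norms taken with respect to $d\mu$, set
\[
\cB_q(f)=\frac{\|f\|_2^2-\|f\|_q^2}{2-q}\quad(q\neq2),\qquad\cB_2(f)=\int f^2\log\frac f{\|f\|_2}\,d\mu .
\]
If $\gamma<2$, $q=\frac2{2-\gamma}$ and $\rho/\mu=f^q$, then
\begin{equation}\label{dict}
\cD_\gamma(\rho\|\mu)=\frac{q^2}2\cB_q(f),\qquad\cI_\gamma(\rho\|\mu)=q^2\cE(f).
\end{equation}
So \eqref{LSI} is the inequality $\theta\kappa\,\cB_q\leq\cE$. In the next proposition the exponent is not tied to $\gamma$.

\begin{proposition}\label{flow}
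Let $r,\theta>0$ and $\tau\in\mathbb R$, and put $q=1+r$ and $\delta=(r-\tau)/2$. Suppose that the quadratic form
\[
\Xi=(X+\delta s)^2+\tau(s^2-2sH)+\theta(Q-X^2)
\]
is nonnegative for all $(x_1,x_2,y,s)\in\mathbb R^4$. Then $\theta\kappa\,\cB_q(f)\leq\cE(f)$ for all smooth $f>0$.
\end{proposition}
\begin{proof}
Normalize $\|f\|_q=1$. Following \cite{Dem,DEL}, we let $u=f^q$ evolve by
\[
\partial_tu=\mu^{-1}\nabla\cdot\big(\mu^\gamma u^{-2\delta/q}\nabla u\big).
\]
If $u^{-2\delta/q}$ is replaced by a smooth function of $u$ lying between two positive constants, smooth data give a global smooth solution \cite[Chapter V]{LSU}. By the maximum principle this solution stays in $[\min u_0,\max u_0]$. So a replacement made outside that interval has no effect. Mass is conserved, and the spectral gap of $L$ gives $\frac d{dt}\|u-1\|_2^2\leq-C\|u-1\|_2^2$ for some $C>0$. Hence $\cB_q(f_t)\to0$.

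At a fixed time, let $s=\Gamma(\log f)$ and $\langle g\rangle=\int g\,f^{2-2\delta}d\mu$. Choose $F$ with $\nabla F=f^{-\delta}\nabla f$. Let $X,H,Q$ be attached to $f^{\delta-1}$ times the triple of $F$. Then, almost everywhere,
\[
\Gamma(F)=f^{2-2\delta}s,\qquad Lf=f(X+\delta s),\qquad\partial_tf=f^{1-2\delta}(X+\delta s+\tau s).
\]
Integration by parts gives
\[
\frac d{dt}\cB_q(f)=-2\langle s\rangle,\qquad
\frac d{dt}\cE(f)=-2\big\langle(X+\delta s)^2+\tau s(X+\delta s)\big\rangle .
\]
Lemma \ref{yano} reads $\kappa\langle s\rangle\leq\langle X^2-Q\rangle$. Moreover, by \eqref{meaning},
\[
\langle sX\rangle=\int f^{\delta-1}\Gamma(F)\,LF\,d\mu=-\int\Gamma\big(F,f^{\delta-1}\Gamma(F)\big)d\mu=\big\langle(1-\delta)s^2-2sH\big\rangle .
\]
Combining these relations, we get $\frac d{dt}(\cE-\theta\kappa\cB_q)\leq-2\langle\Xi\rangle\leq0$. The initial value of $\cE-\theta\kappa\cB_q$ is thus at least $-\theta\kappa\cB_q(f_t)$, which tends to zero.
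\end{proof}

\section{Proof}\label{s4}
\subsection{Sketch of proof}
Everything follows from \eqref{LSI}. When $0<\gamma<1$ and $c>c_-$, or when $\gamma\geq1$, we apply Proposition \ref{flow} with $q=\frac2{2-\gamma}$ and a well chosen $\tau$. When $0<\gamma<1$ and $c\leq c_-$, we first prove
\begin{equation}\label{hardy}
\|f\|_2^2-\|f\|_{q'}^2\leq\frac T{S\kappa}\,\cE(f)
\end{equation}
for some $q'\in[1,q]$, and then use $\|f\|_{q'}\leq\|f\|_q$ as in \cite{LO}. If $P_2>0$, inequality \eqref{hardy} comes from the linear flow. If $P_2\leq0$, it comes from an estimate for eigenfunctions. The case $\gamma\leq0$ reduces to the Poincar\'e inequality.

\subsection{Quadratic form estimation}
Put $P_0=2\gamma\ep-4c$ and $P_1=\ep(1-3\gamma)+8c$. With $P_2$ as in Theorem \ref{PI},
\begin{equation}\label{Ps}
T=S-P_1-P_2=\nu\ep^2+4P_0,\qquad P_0+P_2=4\gamma^2+4nc\geq0 .
\end{equation}

\begin{lemma}\label{lagr}
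For every triple, $SQ\geq P_0(X+H)^2+P_1X^2+P_2H^2$. For each prescribed value of $(X,H)$, some triple gives equality.
\end{lemma}
\begin{proof}
Let $U=(x_1,x_2/\sqrt\nu,\sqrt c\,y)$ and $V=(\sqrt\nu\,\ep,-1-\gamma,2\sqrt{\nu c})$. Then $|U|^2=Q$ and $|V|^2=S$. Lagrange's identity gives
\[
SQ-(U\cdot V)^2=(\ep X+2\gamma H)^2+4c(X-H)^2+4\nu cH^2 ,
\]
and the right side expands to the stated form. Adding $(\ep,-1-\gamma,2)$ to the triple keeps $X$ and $H$ fixed and adds $V/\sqrt\nu$ to $U$. Adding a suitable multiple therefore makes $U\cdot V=0$.
\end{proof}

\begin{lemma}\label{eig}
If $LF=-\lambda F$ with $\lambda>0$, then $\int X(X+H)\,d\mu\geq0$.
\end{lemma}
\begin{proof}
For $\eta>0$ let $\psi=\log(\Gamma(F)+\eta)-\log(\lambda F^2+\eta)$. This function has the same sign as $\Gamma(F)-\lambda F^2=\frac12L(F^2)$. By \eqref{meaning},
\[
0\leq\frac14\int\psi\,L(F^2)\,d\mu=-\frac12\int F\,\Gamma(F,\psi)\,d\mu=\int\Big(\frac{\lambda F^2\,\Gamma(F)}{\lambda F^2+\eta}-\frac{FH\,\Gamma(F)}{\Gamma(F)+\eta}\Big)d\mu .
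\]
Recall that $H$ is bounded and vanishes where $\Gamma(F)=0$. Letting $\eta\to0$ gives $\int FH\,d\mu\leq\cE(F)=\lambda\int F^2d\mu$. Since $X=-\lambda F$ almost everywhere, this is the claim.
\end{proof}

\begin{lemma}\label{alg}
Let $0<\gamma<1+\frac2n$ and $r=\frac\gamma{2-\gamma}$. Let $0<\theta\leq\theta_L$, put $e=\theta_L-\theta$, and suppose that
\[
\Omega:=2\ep(2-\gamma)e+\frac{2\gamma(2+n\ep)}\omega(c-c_+)\geq0 .
\]
Then $\Xi\geq0$ for some $\tau>0$.
\end{lemma}
\begin{proof}
Put $v=x_2+\gamma y$, $\tilde y=y-\gamma v/\omega$ and $\xi=\gamma\ep/(2\omega)$. Then
\[
Q=(X-v)^2+(\theta_L-1)v^2+\frac\omega\nu\tilde y^2,\qquad H=X-(1+\xi)v-\frac\ep2\tilde y .
\]
Let $G=3\theta-2-2\xi$ and $K=2\theta+\nu\ep^2/(4\omega)$. Completing the squares in $X$ and $\tilde y$, and using $2\delta=r-\tau$, we find
\begin{align*}
\Xi&=\big(X+(\delta-\tau)s-\theta v\big)^2+\frac{\theta\omega}\nu\Big(\tilde y+\frac{\nu\ep\tau}{2\theta\omega}s\Big)^2+\Xi_0,\\
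\Xi_0&=\theta ev^2+(r\theta-\tau G)sv+\tau\Big(q-\frac{\tau K}\theta\Big)s^2 .
\end{align*}

We claim that $\Omega=2\gamma G+4e-\gamma^2K$. Both sides are affine in $\theta$, with slope $-2\ep(2-\gamma)$. At $\theta=\theta_L$, the right side multiplied by $\omega$ equals
\[
2\gamma\ep\omega+2\gamma(3-\gamma)c-2\gamma^2\ep-\frac{\nu\gamma^2\ep^2}4=2\gamma(2+n\ep)c-\frac{(n+7)\gamma^2\ep^2}4 .
\]
This is $2\gamma(2+n\ep)(c-c_+)$, which proves the claim.

Now let $\sigma=G+4e/\gamma$. Then $2\gamma\sigma=\Omega+4e+\gamma^2K>0$. Choose $\tau=r\theta/\sigma$, and write $\tilde s=rs/(\gamma\sigma)$. Since $q/r=2/\gamma$, we obtain
\[
\Xi_0=\theta\big\{ev^2+4ev\tilde s+(2\gamma\sigma-\gamma^2K)\tilde s^2\big\}=\theta\big\{e(v+2\tilde s)^2+\Omega\tilde s^2\big\}\geq0 .\qedhere
\]
\end{proof}

\subsection{Proof of the inequalities}
\begin{proof}[Proof of the bounds in Theorem \ref{PI}]
Let $F$ be an eigenfunction for $\lambda_1$ with $\|F\|_2=1$. Lemma \ref{yano} gives
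\begin{equation}\label{e1}
\kappa\lambda_1\leq\lambda_1^2-\int Q\,d\mu .
\end{equation}
We always have $Q\geq(1-\theta_L^{-1})X^2$. For $c>0$ this is the Cauchy--Schwarz inequality $X^2\leq(n+\gamma^2/c)Q$. For $\gamma=0$ it is $X^2\leq nQ$. In the remaining case $\theta_L=1$. Hence $\lambda_1\geq\theta_L\kappa$.

Suppose that $P_2\leq0$. Then $0\leq\gamma\leq\frac13$, and \eqref{Ps} gives $P_0\geq0$ and $T>0$. Lemma \ref{lagr} can be written as
\[
SQ\geq(P_0+P_2)(X+H)^2+(S-T)X^2-2P_2X(X+H).
\]
By \eqref{Ps} and Lemma \ref{eig}, $S\int Q\,d\mu\geq(S-T)\lambda_1^2$. Now \eqref{e1} gives $\lambda_1\geq\kappa S/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $q=\frac2{2-\gamma}$. We first prove \eqref{LSI}, using \eqref{dict}.

\emph{Case 1: $0<\gamma<1+\frac2n$ and $c\geq c_+$.} Apply Lemma \ref{alg} with $\theta=\theta_L$, and then Proposition \ref{flow}.

\emph{Case 2: $0<\gamma<1$ and $c_-<c<c_+$.} We have
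\[
(2+n\ep)(c_+-c)\leq(2+n\ep)c_+-(2+\nu\ep)c_-=\gamma\ep^2/2 .
\]
Hence $\omega\theta\geq\gamma^2\big(1-\frac\ep{2(2-\gamma)}\big)>0$. Also $\theta<\theta_L$ and $\Omega=0$. So Lemma \ref{alg} and Proposition \ref{flow} apply again.

\emph{Case 3: $0<\gamma<1$ and $c\leq c_-$.} Here $P_0>0$ and $T>0$. If $P_2\leq0$, then \eqref{hardy} holds with $q'=1$ by Theorem \ref{PI}. If $P_2>0$, we use Proposition \ref{flow} with the parameters
\[
r'=\tau=\frac{P_2}{T+P_2},\qquad\theta'=\frac S{T+P_2},\qquad\delta=0 .
\]
Lemma \ref{lagr} and \eqref{Ps} give $\theta'(Q-X^2)\geq r'H^2-X^2$. Therefore $\Xi\geq r'(s-H)^2\geq0$. Since $(1-r')/\theta'=T/S$, we obtain \eqref{hardy} with $q'=1+r'$. The inequality $q'\leq q$ is equivalent to $2\ep P_2\leq\gamma T$, which holds because
\begin{equation}\label{thr}
2\ep P_2-\gamma T=8(2+\nu\ep)(c-c_-).
\end{equation}
In both subcases $\|f\|_{q'}\leq\|f\|_q$. As $2-q=\frac{2\ep}{2-\gamma}$, we conclude that $\theta_H\kappa\,\cB_q(f)\leq\cE(f)$.

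\emph{Case 4: $\gamma\leq0$.} We use a known reduction to the Poincar\'e inequality; compare \cite{VW}. Let $p=2-\gamma\geq2$, $f=u^{p/2}$ and $A=\int u^pd\mu$. Since $\int u\,d\mu=1$, H\"older's inequality and concavity give
\[
\Big(\int f\,d\mu\Big)^2\leq A^{\frac{p-2}{p-1}}\leq1+\frac{p-2}{p-1}(A-1).
\]
So the variance of $f$ is at least $\frac{A-1}{p-1}=p\,\cD_\gamma$. Hence $\cI_\gamma=\frac4{p^2}\cE(f)\geq\frac4p\theta_L\kappa\,\cD_\gamma$. This completes the proof of \eqref{LSI}.

Along the $\gamma$--drift diffusion, $\frac d{dt}\cD_\gamma=-\cI_\gamma$. So \eqref{LSI} gives \eqref{decay} for $\rho_0\in\cP$. If $\rho_0$ has zeros, apply this to $(\rho_0+\eta\mu)/(1+\eta)$ and let $\eta\to0$.

For \eqref{Tal} we use the argument of \cite{OV}, as \cite{Li} does. Start the diffusion at $\rho$. The path $\rho_t$ solves the continuity equation with $\Phi_t=-\varphi'(u_t)$, so its speed is $\sqrt{\cI_\gamma(\rho_t\|\mu)}$. While $\rho_t\ne\mu$, inequality \eqref{LSI} gives
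\[
\sqrt{\cI_\gamma}\leq\frac{\cI_\gamma}{\sqrt{2\theta\kappa\cD_\gamma}}=-\frac d{dt}\sqrt{\frac{2\cD_\gamma}{\theta\kappa}} .
\]
Hence $\cW_\gamma(\rho,\rho_t)$ is at most the right side of \eqref{Tal}. The densities $\rho_t$ lie between two fixed positive constants. The straight segment from $\rho_t$ to $\mu$ therefore has length at most $C\|u_t-1\|_2$, which tends to zero. The triangle inequality gives \eqref{Tal}.
\end{proof}

\section{Model spaces}\label{s5}
In this section $n\geq3$. For $q\geq1$, let $\theta_q^*$ be the largest number such that \eqref{cond} implies $\theta_q^*\kappa\,\cB_q\leq\cE$ in dimension $n$. Thus $\theta_1^*$ is the best factor in the Poincar\'e inequality, and $\theta^*=\theta^*_{2/(2-\gamma)}$ for $0\leq\gamma<2$. We bound these numbers by collapsing rotationally symmetric spheres onto intervals. E.~Milman \cite{Mil} used this idea for the curvature-dimension condition.

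\begin{proposition}\label{model}
Let $\alpha,\beta$ be smooth functions of $z$ on a compact interval, with
\begin{equation}\label{ode}
-(\alpha+\gamma\beta)'+\frac\ep2\beta(\alpha+\gamma\beta)-\frac{\alpha^2}\nu-c\beta^2\geq\kappa>0 .
\end{equation}
Let $m$ be the probability measure on the interval whose density $w$ satisfies $w'/w=\alpha+\frac{1+\gamma}2\beta$. Then $\theta_q^*\kappa\,\cB_q(f)\leq\int(f')^2dm$ for all smooth $f>0$, where $\cB_q$ is taken with respect to $m$.
\end{proposition}
\begin{proof}
Define positive functions $\mu$ and $h$ by $(\log\mu)'=\beta$ and $\nu(\log h)'=\alpha$. Put $a=\mu^{\gamma-1}$, and introduce $x\in[-l,l]$ by $dx=\sqrt a\,dz$. Dots denote derivatives in $x$. Write $A=\nu\dot h/h$ and $b=\dot\mu/\mu$. By \eqref{expand}, the radial eigenvalue of $\cR_{\gamma,c}$ for the metric $dx^2+h^2g_{\mathbb S^{n-1}}$ is
\[
R[h]=a\Big\{-\dot A-\gamma\dot b+\ep b(A+\gamma b)-\frac{A^2}\nu-cb^2\Big\}.
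\]
Since $\alpha=\sqrt a\,A$ and $\beta=\sqrt a\,b$, this is the left side of \eqref{ode}.

\emph{Step 1: closing the ends.} Let $\chi=1-\cosh(jx)/\cosh(jl)$. Then $-\ddot\chi\geq j|\dot\chi|$. For $j$ large, on $(-l,l)$,
\[
R[h\sqrt\chi]-R[h]=\nu a\Big\{\frac{\dot\chi^2}{4\chi^2}+\frac{-\ddot\chi+(\ep b-2A/\nu)\dot\chi}{2\chi}\Big\}\geq0 .
\]
The function $\phi=h^2\chi$ is positive on $(-l,l)$ and has simple zeros at $\pm l$.

\emph{Step 2: collapsing.} For $0<\eta\leq1$ let
\[
M_\eta=\{(x,\zeta)\in[-l,l]\times\mathbb R^n:\ |\zeta|^2=\eta^2\phi(x)\}.
\]
This is a smooth closed hypersurface, and $\mu(x)$ is a smooth positive function on it. Put $\Theta=4\phi+\eta^2\dot\phi^2$ and $E=\dot\phi^2-2\phi\ddot\phi$. Then $\|\nabla x\|^2=4\phi/\Theta$. The principal curvatures are $2\eta E\Theta^{-3/2}$ in the radial direction and $2\eta^{-1}\Theta^{-1/2}$ in the spherical directions. The radial and spherical eigenvalues of $\Ric$ and $\Hess x$ are
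\[
\Ric:\quad\frac{4\nu E}{\Theta^2},\quad\frac{4E}{\Theta^2}+\frac{4(n-2)}{\eta^2\Theta};\qquad\qquad
\Hess x:\quad\frac{2\eta^2\dot\phi E}{\Theta^2},\quad\frac{2\dot\phi}\Theta .
\]
The tensor $\cR_{\gamma,c}$ is diagonal in the same splitting.

Near $x=\pm l$, both $|\dot\phi|$ and $E$ are bounded below by positive constants, so $\eta^2\leq C\Theta$. There we get $\cR_{\gamma,c}\succeq C^{-1}\Theta^{-2}-C\Theta^{-1}-C$, with $C$ independent of $\eta$. This exceeds $\kappa$ on a fixed neighbourhood of $\pm l$, for all small $\eta$. On the rest of the interval, as $\eta\to0$, the radial eigenvalue converges uniformly to $R[\sqrt\phi]\geq\kappa$. The spherical eigenvalue tends uniformly to $+\infty$ there, because $n\geq3$. Hence $\cR_{\gamma,c}\succeq\kappa-o(1)$ on $M_\eta$.

\emph{Step 3: the limit.} Normalizing $\mu$ multiplies $\cR_{\gamma,c}$ and $\Gamma$ by the same constant, so it does not affect the inequality. For a function $f$ of $z$ we have $\Gamma(f)\leq(f')^2$. The image of $d\mu$ on $[-l,l]$ is proportional to $\mu\,\phi^{(n-2)/2}\sqrt\Theta\,dx$. Let $\eta\to0$ and then $j\to\infty$. After normalization, this measure converges to a multiple of $\mu h^\nu\sqrt a\,dz$, which is $m$. The definition of $\theta_q^*$ now gives the result.
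\end{proof}

\begin{remark}\label{trans}
Adding a fixed multiple of $a(\|b\|^2-b\otimes b)$ to $\cR_{\gamma,c}$ changes only the spherical eigenvalue, and by a bounded amount. So Proposition \ref{model} also applies to the two hypotheses of Corollary \ref{cor}, with $c=0$ and $c=\gamma\ep/8$ respectively.
\end{remark}

\begin{lemma}\label{upper}
If $T>0$ and $1\leq q<2$, then $\theta_q^*\leq(2-q)S/T$. If $P_2>0$, then $\theta_q^*\leq\theta_L$ for all $q\geq1$.
\end{lemma}
\begin{proof}
For the first bound, Lemma \ref{lagr} provides a triple with $X=-1$, $H=1$ and $SQ=P_1+P_2=S-T$. Take the constants $\alpha=x_2$ and $\beta=y$ on $[0,R]$. Then $\frac\ep2\beta=x_1-1$ and $\alpha+\gamma\beta=-1-x_1$. So the left side of \eqref{ode} is $1-Q=T/S$. Also $w'/w=X-H=-2$. For $f=e^z$, we have $\int(f')^2dm=\|f\|_2^2\to\infty$ as $R\to\infty$, while $\|f\|_q$ stays bounded. Proposition \ref{model} gives the first bound.

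For the second bound, note that $P_2>0$ implies $\omega>0$. Let $\xi=\gamma\ep/(2\omega)$ and $k=\xi-c/\omega$. Then $\theta_L-k=P_2/(4\omega)>0$. Solve $F''=kF$ with $F(0)=0$ and $F'(0)=1$, and let $(-R_*,R_*)$ be the maximal interval on which $F'>0$. The function $D=F/F'$ satisfies $D'+kD^2=1$. On $[-R,R]$ with $R<R_*$, take
\[
\alpha=-\frac{\nu c}\omega D,\qquad\beta=-\frac\gamma\omega D .
\]
The left side of \eqref{ode} equals $D'+kD^2=1$, and $w'/w=-(1+\xi)D$. Hence $(wF')'=-\theta_LwF$. With the normalization $w(0)=1$,
\[
\int_{-R}^R(F')^2w\,dz=\theta_L\int_{-R}^RF^2w\,dz+2(wFF')(R).
\]
Here $wFF'=F\,(F')^{-\theta_L/k}$ if $k\neq0$, and $wFF'=ze^{-\theta_Lz^2/2}$ if $k=0$. This tends to zero as $z\to R_*$: for $k<0$ because $F'\to0$, and for $k>0$ because $k<\theta_L$. Since $F$ is odd and $w$ is even, $\cB_q(1+\eta F)=\eta^2\int F^2dm+o(\eta^2)$. Apply Proposition \ref{model} to $1+\eta F$, and let $\eta\to0$ and then $R\to R_*$.
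\end{proof}

With $q=1$, Lemma \ref{upper} proves the optimality statement in Theorem \ref{PI}. For $c=0$ the two regimes meet at $\gamma=\frac13$. The corresponding transition is known for Cauchy measures on the line \cite{BJM}.

\begin{proof}[Proof of Theorem \ref{sharp}]
For $\gamma=0$, the round sphere with constant $\mu$ gives $\theta^*\leq n/\nu$. For $0<\gamma<1$ and $c\leq c_+$ we have $T>0$, so Lemma \ref{upper} gives $\theta^*\leq\theta_H$. Next, $P_2>0$ if $\gamma\geq1$. If $0<\gamma<1$, then $P_2>0$ at $c=c_-$ by \eqref{thr}, and hence for all $c\geq c_-$. In these cases Lemma \ref{upper} gives $\theta^*\leq\theta_L$. Together with Theorem \ref{main}, this proves (i) and (ii).

For (iii), first let $1<\gamma<2$. Take $\alpha=\alpha_0/z$ and $\beta=\beta_0/z$ on $[z_0,1]$. The left side of \eqref{ode} is $\kappa_0/z^2$, and $w$ is proportional to $z^{d-1}$, where
\[
\kappa_0=(\alpha_0+\gamma\beta_0)\Big(1+\frac{\ep\beta_0}2\Big)-\frac{\alpha_0^2}\nu-c\beta_0^2,\qquad d=1+\alpha_0+\frac{1+\gamma}2\beta_0 .
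\]
Suppose that $\kappa_0>0$ and $(\gamma-1)d>2$. Apply Proposition \ref{model} with $\kappa=\kappa_0$ and $q=\frac2{2-\gamma}$, and let $z_0\to0$. The resulting inequality extends to nonnegative $f$ by approximation. Fix a smooth function $0\leq\psi\leq1$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$, and take $f=\psi(z/\eta)$. As $\eta\to0$, $\cB_q(f)$ has order $\eta^{(2-\gamma)d}$, while $\int(f')^2dm$ has the smaller order $\eta^{d-2}$. Hence $\theta^*=0$.

If $c=0$, both requirements hold for $\alpha_0=0$ and $\beta_0$ slightly below $\frac2{\gamma-1}$, since $(\gamma-1)d$ is then close to $2\gamma$. If $\gamma=1+\frac2n$ and $c$ is arbitrary, take $\alpha_0=\nu$ and $\beta_0>0$ small. Then $d>n$ and $\kappa_0=\frac3n\beta_0+O(\beta_0^2)>0$.

Finally, let $\gamma>1+\frac2n$. We use the usual concentration argument on the round sphere with constant $\mu$, where \eqref{cond} holds for every $c$. Let $\varrho$ be the distance to a point, and put $U=\eta^{-n\psi(\varrho/\eta)}$. For small $\eta$, $\int U\,d\mu$ stays in a compact subset of $(1,\infty)$. Take $u=U/\int U\,d\mu$. Outside a ball of radius $\eta$, the function $u$ is a constant bounded away from $1$. Since $\varphi\geq0$, $\cD_\gamma$ is bounded below by a positive constant. On the other hand,
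\[
\cI_\gamma\leq C(\log\eta)^2\,\eta^{\,n-2-n\max\{2-\gamma,0\}}\longrightarrow0 .
\]
So $\theta^*=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (i), take $c=0$ in Theorem \ref{main}. For (ii), take $c=\gamma\ep/8$. When $0<\gamma<1$, we then have $c\leq c_-$ exactly for $\gamma\leq\frac12$, and $c\geq c_+$ exactly for $\gamma\geq\frac57$. The formulas follow from
\begin{gather*}
S=\tfrac12\nu\ep(2-\gamma)+(1+\gamma)^2,\qquad T=\ep(\nu\ep+6\gamma),\\
\omega=\tfrac\gamma8(\nu\ep+8\gamma),\qquad(2+n\ep)(c_+-c)=\tfrac{\gamma\ep}8(7\ep-2).
\end{gather*}
Optimality follows from the proof of Theorem \ref{sharp} and Remark \ref{trans}. For $\frac12<\gamma<\frac57$, the optimal factor is at most $\theta_H$, which is given by the first formula in (ii). There
\[
\theta_H-\theta\leq\frac{2(2\gamma-1)^2}{2-\gamma}\Big(\frac1{6\gamma}-\frac1{8\gamma}\Big)=\frac{(2\gamma-1)^2}{12\gamma(2-\gamma)}\leq\frac1{60}.\qedhere
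\]
\end{proof}

\section{Discussion}
For $n\geq3$ and $\gamma\geq0$, the results describe the role of the gradient term in \eqref{cond}. It can be dropped for $\gamma\leq1$. A positive multiple of it is needed for $1<\gamma<1+\frac2n$, and the multiple $c_+$ is enough. No multiple is enough for $\gamma\geq1+\frac2n$.

Some questions remain. We have not determined the optimal Log-Sobolev factor for $\gamma<0$, for $0<\gamma<1$ with $c_-<c<c_+$, or for $1<\gamma<1+\frac2n$ with $0<c<c_+$. Our model spaces require $n\geq3$. We also make no claim that the constant in the Talagrand inequality is optimal.

\section*{Notations}
\begin{center}
\begin{tabular}{|l|c|}
\hline
Parameters & $\ep=1-\gamma$, $\nu=n-1$, $\omega=\gamma^2+\nu c$\\
Diffusion coefficient, logarithmic gradient & $a=\mu^{\gamma-1}$, $b=\nabla\log\mu$\\
Generator, Gamma operator, energy & $L$, $\Gamma$, $\cE$\\
Curvature tensor & $\cR_{\gamma,c}$\\
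\hline
Divergence, Fisher information, distance & $\cD_\gamma$, $\cI_\gamma$, $\cW_\gamma$\\
Beckner functional & $\cB_q$\\
\hline
Thresholds for the gradient coefficient & $c_-$, $c_+$\\
Hardy type and Lichnerowicz type factors & $\theta_H$, $\theta_L$\\
Optimal factors & $\theta^*$, $\theta^*_q$\\
\hline
\end{tabular}
\end{center}

\end{document}
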